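# A CONDITIONAL DICHOTOMY FOR EXACT CONVEX PROGRAMMING OVER THE REALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality reduces the comparison of the minimum of a convex quadratic program with a given number to the signs of easily computed polynomials. Assume the Shub–Smale hypothesis that nonzero multiples of $k!$ are hard to compute. We prove that this property is then lost when constraints may be formed from any fixed closed convex set that is not a polyhedron. It is also lost when separable costs may be formed from any fixed closed convex function that is not piecewise quadratic. Under the same hypothesis, convex quadratic, second-order cone and semidefinite feasibility cannot be decided exactly by a number of rational operations and comparisons that is polynomial in the dimensions. For the two cone problems, either of two other hypotheses also suffices. The results are applied to the design of trusses.

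**1. Introduction.** Dorn's duality theorem [1] makes a convex quadratic program a combinatorial problem. Once the binding constraints are named, the solution can be computed and verified by rational operations. For linear programs much more is now known. OpenAI gave an algorithm whose number of rational operations and comparisons is polynomial in the dimensions, for arbitrary real data; see [2] for a statement and an improvement.

It is natural to ask how far this extends. Ramana [3] found an exact dual for semidefinite programs, and Hu [4] found one for second-order cone programs within their own class. Both feasibility problems therefore lie in NP and in co-NP in the real number model [5]. Whether they can be solved in polynomial time in that model has, to our knowledge, remained open.

We give a negative answer under a hypothesis of Shub and Smale [6], and locate the boundary. Section 5 shows that, among closed convex constraint sets, only polyhedra keep the combinatorial property just described. Among separable convex costs, only the piecewise quadratic ones do, and these are the costs covered by Dorn's theorem. Section 6 shows that a polynomial algorithm for second-order cone programs would give an easily computed equation for the image of every easily computed polynomial map into a space of higher dimension. Section 7 determines, under the $\tau$-conjecture, the order of the exponent for programs with few quadratic constraints.

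The closest earlier lower bounds are of other kinds.

- Hochbaum [7] showed that solutions of certain non-quadratic programs cannot be *approximated* in strongly polynomial time. Her argument does not apply to yes-or-no questions. Separable quadratic costs do admit such algorithms on networks [8] and for small integer matrices [9].
- Goemans [10] noted that semidefinite programs can compare sums of square roots. Tarasov and Vyalyi [11] showed that they can evaluate arithmetic circuits. These facts concern bit complexity.
- The hardness theorem of [12] for semialgebraic constraints leaves the convex case open.

Several ideas are borrowed. The passage from a decision procedure to a multiple of $k!$ is due to Shub and Smale, who work over the complex numbers; their problem is easy over the reals, by bisection. Lemma 1 is a standard argument [13]. Covering the small primes by random trials and then squaring is a device of Cheng [14]. Our contribution is to use the algebraic conjugates of a curved convex boundary, which no polynomial test can discard, to produce divisibility by every small prime.

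The limits of the results should be stated. They concern exact answers, obtained by $+,-,\times,\div$ and comparisons, at a cost depending only on the dimensions. They do not cover machines that extract roots, nor costs that depend on an accuracy or on the number of digits in the data (compare [15]). Some hypothesis is unavoidable at present, since an unconditional proof would separate P from NP over the reals.

**2. Notation.** Vectors are columns, and a prime denotes transposition.

A *circuit of size $T$* is a sequence of $T$ additions, subtractions and multiplications. It starts from variables, the number 1, and the members of a finite set $\Gamma$ of real constants. For an integer polynomial $f$, let $\tau(f)$ be the least size of a circuit for $f$ with $\Gamma$ empty. We use three standard facts.

- A circuit of size $T$ computes a polynomial of degree at most $2^T$.
- An integer of $b$ bits has $\tau=O(b)$.
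- Over any field, a nonzero polynomial of degree $\delta$ vanishes on at most a fraction $\delta/M$ of a grid with $M$ values in each coordinate.

A decision problem with real data *has tests of size $T$* if the following holds for some fixed $\Gamma$. For each choice of the dimensions there is a finite family of polynomials in the data, each with a circuit of size at most $T$, whose signs determine the answer. The tests are *short* if $T$ is bounded by a polynomial in the dimensions. The number of tests is not restricted.

An algorithm that uses $T$ rational operations and comparisons yields tests of size $O(T)$. To see this, keep every number as a numerator and a denominator, and collect these polynomials over all branches. The same holds if the algorithm tosses coins with bounded error, or verifies a certificate consisting of bits [16]. It also holds for a pivoting method with any number of steps, if each step and the final answer are computed in $T$ operations from the data and the current index set. A problem without short tests thus admits none of these at polynomial cost.

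We use three unproved hypotheses, one at a time.

**(F)** There are no constant $c$ and nonzero integers $m_k$ such that $\tau(m_k\,k!)\le(\log k)^c$ for all large $k$.

**(T)** There is a constant $\kappa$ such that every nonzero $f\in\mathbb Z[X]$ has at most $(1+\tau(f))^\kappa$ integer roots.

**(G)** There is no constant $c$ with the following property. Whenever $G_1,\dots,G_N$ are integer polynomials in fewer than $N$ variables, computed by a circuit without constants of size at most $s$, where $s\ge N\ge2$, some nonzero integer polynomial $P$ has $P(G_1,\dots,G_N)=0$ and $\tau(P)\le s^c$.

Hypotheses (F) and (T) are from [6], and (T) is the $\tau$-conjecture. Hypothesis (G) asserts the existence of a form of cryptographic hitting set generator [17]. Evidence for it is given in Sec. 6.

Constants implied by $O(\cdot)$ may depend on $\Gamma$ and on the fixed set or function under discussion.

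**3. Tests in linear and quadratic programming.** Dorn's primal problem is

$$\text{Minimize: } f(x)=\tfrac12x'Cx+p'x\quad\text{subject to}\quad Ax\ge b,\ x\ge0, \tag{3.1}$$

with $C$ symmetric and positive semidefinite. Consider the polyhedron

$$\Pi=\{(x,v):\ Ax\ge b,\ \ A'v-Cx\le p,\ \ x\ge0,\ \ v\ge0\}.$$

By the duality theorem of [1], $x$ solves (3.1) exactly when some $(x,v)\in\Pi$ satisfies

$$x'(Cx+p-A'v)+v'(Ax-b)=0. \tag{3.2}$$

If a point of $\Pi$ satisfies (3.2), so does the smallest face containing it, and that face has a vertex.

Suppose that (3.1) is either solvable or infeasible. Then a feasible $x$ with $f(x)\le t$ exists exactly when some vertex $(x,v)$ of $\Pi$ has $f(x)\le t$. The vertices are given by Cramer's rule, and determinants have circuits of polynomial size [18]. So this question has short tests, and their degrees are polynomially bounded. The case $C=0$, $p=0$ covers linear inequalities.

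**4. A class of hard comparisons.** Three lemmas are required.

**Lemma 1.** *Let $\Psi$ be analytic on a connected open set. Suppose that, near the graph of $\Psi$, the signs of finitely many polynomials in $(y,t)$ determine whether $t\ge\Psi(y)$. Then one of them is a nonzero polynomial $P$ with $P(y,\Psi(y))\equiv0$.*

*Proof.* Otherwise the product of the nonzero polynomials restricts to a nonzero analytic function on the graph. At some point of the graph none of them vanishes, so all signs are constant near that point. But there are nearby points on both sides of the graph. ∎

The next lemma removes real constants. By the primitive element theorem, $\Gamma$ lies in the fraction field of a subring of $\mathbb R$ of the form

$$R=\mathbb Z[u][\theta]\cong\mathbb Z[u][X]/(g).$$

Here $u$ is a finite list of algebraically independent numbers, and $g$ is monic in $X$ and irreducible. The *norm* of a polynomial over $R$ is the determinant of multiplication by it in the basis $1,\theta,\theta^2,\dots$. It is an integer polynomial in $u$ and the other variables. Since $R$ is a domain, a nonzero polynomial has nonzero norm.

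**Lemma 2.** *Let $P\ne0$ have a circuit of size $T\ge1$ over $\Gamma$.*

*(a) A nonzero constant multiple of $P$ has a circuit of size $O(T)$ with constants $u,\theta$.*

*(b) There is a nonzero integer polynomial $P_0$ with $\tau(P_0)=O(T)$ such that $P(\rho)=0$ implies $P_0(\rho)=0$, for every list $\rho$ of rational functions over $\mathbb Q$.*

*Proof.* For (a), carry each intermediate result as a polynomial over $R$ divided by a nonzero element of $R$.

For (b), write the resulting numerator as $\sum_jP_j(u,\cdot)\theta^j$, with $j<\deg g$. Computing in coordinates gives $\tau(P_j)=O(T)$. Some $P_j$ is nonzero, and it stays nonzero when suitable integers of $O(T)$ bits replace $u$. Let $P_0$ be the result. The numbers $u^\alpha\theta^j$ are linearly independent over $\mathbb Q$. Hence an identity $P(\rho)=0$ holds separately for the coefficient of each of them, and therefore for $P_0$. ∎

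Now let $\psi$ be analytic on a connected open set $U\subset\mathbb R^e$. Call $\psi$ *irrational* if it is an algebraic function but not a rational one. For $a_1,\dots,a_n\in U$ and $c_1,\dots,c_n>0$, consider the comparison

$$t\ \ge\ c_1\psi(a_1)+\dots+c_n\psi(a_n). \tag{4.1}$$

**Lemma 3.** *Let $\psi$ be irrational. Suppose that (4.1) has tests of size $T=T(n)$ in a neighborhood of the set where equality holds.*

*(a) One of the tests has degree at least $2^n$.*

*(b) There is a constant $D$ such that, for every $k\ge2$ and $n=2D\lceil\log_2k\rceil$, some nonzero multiple of $k!$ has $\tau=O(n^2(T+n))$.*

*In particular, under (F) the comparison (4.1) has no short tests.*

*Proof.* (A) By Lemma 1, a nonzero test $P(a,c,t)$ vanishes when $t=\sum c_i\psi(a_i)$. This identity is polynomial in $c$, so it holds for all real $c$.

Choose a nonzero polynomial $\ell(a)$ such that the monic minimal polynomial $\mu(a,z)$ of $\ell\psi$ over $\mathbb R(a)$ has coefficients in $\mathbb R[a]$. Replace $\psi$ by $\ell\psi$, and replace $c_i$ by $\ell(a_i)c_i$ inside $P$. The identity persists, $P$ stays nonzero, and its degree in $t$ is unchanged. Let $r\ge2$ be the degree of $\mu$ in $z$.

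Add the coefficients of $\ell$ and $\mu$ to $\Gamma$. Multiplying $\ell$ by a common denominator, we may assume that $\mu$ has coefficients in $R$. By Lemma 2(a) we may assume that $P$ has a circuit of size $O(T+n)$ with constants $u,\theta$.

Divide $P(a,c,\sum c_iz_i)$ by the monic polynomials $\mu(a_i,z_i)$. The remainder has degree less than $r$ in each $z_i$, and vanishes when $z_i=\psi(a_i)$ for all $i$. The functions $a^\alpha\psi(a)^j$ with $j<r$ are linearly independent over $\mathbb R$. So are their products in the separate variables $a_1,\dots,a_n$. The remainder is therefore zero, and

$$P\Big(a,c,\sum_ic_iz_i\Big)\ \text{ lies in the ideal of } R[a,c,z]\text{ generated by the }\mu(a_i,z_i). \tag{4.2}$$

For generic $a$ and $c$, the nonzero polynomial $P(a,c,\cdot)$ thus has at least $r^n$ distinct complex roots. This proves (a).

(B) We now construct a random integer. Put $D=(\deg g)!\,r!$ and $M=2^{C_0(T+n)}$, where $C_0$ is a large constant. Choose the following $O(n)$ numbers independently and uniformly from $\{1,\dots,M\}$:

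- values for $u$ and for the coordinates of $a_1,\dots,a_n$;
- the lower coefficients of a monic polynomial $h(\xi)$ of degree $D$;
- the coefficients of polynomials $c_1(\xi),\dots,c_n(\xi),t(\xi)$ of degree less than $D$.

The ring

$$B=\mathbb Z[X,\xi]\big/\big(g(u,X),\,h(\xi)\big)$$

is free over $\mathbb Z$, of constant rank. Evaluate $P(a,c(\xi),t(\xi))$ in $B$, with $X$ in place of $\theta$. Let $\nu$ be the determinant of multiplication by this element.

As a polynomial in the chosen numbers, $\nu$ has a circuit of size $O(T+n)$. It is not the zero polynomial: when the $c_i(\xi)$ and $t(\xi)$ are constants, it is the $D$th power of the norm of $P$. Hence, if $C_0$ is large,

$$\Pr(\nu=0)\le\frac1{32D}. \tag{4.3}$$

Counting the cost of forming the chosen numbers, the integer $\nu$ has $\tau(\nu)=O(n(T+n))$.

(C) Next we show that each small prime is likely to divide $\nu$. Let $\delta(u,a)$ be the norm of the discriminant of $\mu(a,z)$ with respect to $z$. It is a fixed nonzero integer polynomial. Choose $p_0\ge16$ so that, for every prime $p>p_0$, $\delta$ is nonzero modulo $p$ and $\deg\delta\le p/4$.

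Fix a prime $p$ with $p_0<p\le k$. Suppose at first that the chosen numbers are exactly uniform modulo $p$.

The number of monic irreducible polynomials of degree $D$ modulo $p$ is at least $(p^D-2p^{D/2})/D$. So $h$ is irreducible with probability at least $1/(2D)$.

Call $i$ *good* if $\delta(u,a_i)\not\equiv0\pmod p$. Each $i$ is good with probability at least $3/4$. By Markov's inequality, at least $n/2$ indices are good with probability at least $1/2$. This event is independent of $h$.

Fix $h,u,a$ for which both events occur. Then $\mathbb F=\mathbb F_p[\xi]/(h)$ is a field with $p^D$ elements. By the choice of $D$, it contains a root of $g(u,X)$, and this root defines a homomorphism $B\to\mathbb F$. Again by the choice of $D$, the image of each $\mu(a_i,z)$ splits in $\mathbb F$. For good $i$ its roots are distinct.

There are consequently at least $2^{n/2}\ge p^D$ vectors $z\in\mathbb F^n$ with $\mu(a_i,z_i)=0$ for all $i$. For each of them consider

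$$t-\sum_ic_iz_i. \tag{4.4}$$

The images of $t,c_1,\dots,c_n$ are independent and uniform in $\mathbb F$. Any two of the linear forms (4.4) are linearly independent, so their values are uniform and pairwise independent.

Let $Z$ count the forms that vanish. Its mean $E$ is at least 1, and its variance is at most $E$. Therefore

$$\Pr(Z>0)\ge\frac{E^2}{E^2+E}\ge\frac12 .$$

If $Z>0$, then (4.2) shows that our element of $B$ maps to zero in $\mathbb F$. It is then not a unit of $B/pB$, and so $p$ divides $\nu$. Altogether, $p$ divides $\nu$ with probability at least $1/(8D)$.

The true distribution of the residues differs from the uniform one by $O(np/M)$ in total variation. This is at most $1/(32D)$ for large $C_0$. With (4.3) we obtain

$$\Pr(\nu\ne0\text{ and }p\mid\nu)\ \ge\ \frac1{16D}. \tag{4.5}$$

(D) Make $\lceil16D\ln k\rceil+1$ independent trials. By (4.5), a given prime in $(p_0,k]$ divides none of the nonzero results with probability less than $1/k$. So for some outcome every such prime divides a nonzero result.

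Multiply the nonzero results together with $p_0!$, and square the product $\lceil\log_2k\rceil$ times. No prime occurs in $k!$ with exponent greater than $k$, so this gives a nonzero multiple of $k!$. There were $O(n)$ trials, and (b) follows. ∎

**5. A dichotomy theorem for convex programs.** Fix a closed convex set $K\subset\mathbb R^d$.

*Problem $\mathrm I(K)$.* Given real matrices $A,A_1,\dots,A_n$ and vectors $b,b_1,\dots,b_n$, decide whether some $x$ satisfies

$$Ax\ge b,\qquad A_jx+b_j\in K\quad(j=1,\dots,n).$$

Fix also a closed proper convex function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$.

*Problem $\mathrm{II}(\varphi)$.* Given real $A,b,p,t$, finite bounds $x^-,x^+$ and weights $w\ge0$, decide whether some $x$ satisfies

$$Ax\ge b,\qquad x^-\le x\le x^+,\qquad \sum_jw_j\varphi(x_j)+p'x\le t .$$

Terms with $w_j=0$ are omitted. We call $\varphi$ *piecewise quadratic* if its domain is a finite union of closed intervals, on each of which it is a polynomial of degree at most two. No algebraic assumption is made about $K$ or $\varphi$.

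**Theorem 1 (Dichotomy).** *Assume (F).*

*(i) Problem $\mathrm I(K)$ has short tests if and only if $K$ is a polyhedron. This is also the condition for it to be solvable in polynomial time in the real number model.*

*(ii) Problem $\mathrm{II}(\varphi)$ has short tests if and only if $\varphi$ is piecewise quadratic.*

*If the tests are also required to have polynomially bounded degree, the two statements about tests hold without (F).*

*Proof.* (A) If $K$ is a polyhedron, $\mathrm I(K)$ is a system of linear inequalities. Section 3 supplies the tests and [2] supplies the algorithm.

Let $\varphi$ be piecewise quadratic, and fix a point of its domain. For $w_j>0$, write $x_j$ as that point, plus a nonnegative increment for each piece to its right, minus one for each piece to its left. Bound each increment by the length of its piece, and charge it the corresponding change in $w_j\varphi$. By convexity, it is optimal to fill the pieces in order.

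This gives a program (3.1) with the same minimum, up to a known additive term. If it is feasible, the minimum is attained because $x$ is bounded. Section 3, together with the signs of the $w_j$, supplies the tests.

For the converses, we find an irrational $\psi$ such that (4.1) is a special case of the problem. The data will be polynomials in $(a,c,t)$ of degree at most two. Lemma 3(b) then contradicts (F), and Lemma 3(a) gives the last sentence of the theorem.

(B) Suppose that $\mathrm I(K)$ has tests and that $K$ is not a polyhedron. Working in its affine hull, we may assume that $K$ has interior points.

Membership in $K$ is an instance of fixed dimensions. So $K$ is semialgebraic, and its boundary lies in the zero set of a nonzero polynomial $Q$, which we take to be square-free. Choose linear coordinates $(a,z)\in\mathbb R^{d-1}\times\mathbb R$ such that the leading form of $Q$ does not vanish on the $z$-direction. After scaling, each irreducible factor of $Q$ is monic in $z$, and its degree in $z$ equals its total degree.

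Let $H$ be the union of the hyperplanes defined by the linear factors of $Q$. Suppose that the boundary of $K$ lay in $H$. Then $K$ would be the closure of a union of cells of this arrangement. Being a convex union of finitely many polyhedra, it would be a polyhedron. Hence some boundary point lies outside $H$.

Near that point the boundary has dimension $d-1$. The set $Q=\partial Q/\partial z=0$ has smaller dimension, because $Q$ is square-free and monic in $z$. So there is a boundary point outside $H$ at which $\partial Q/\partial z\ne0$.

In a small box $U\times[z^-,z^+]$ about this point, the zero set of $Q$ is the graph of an analytic function $z=\psi(a)$ with $z^-<\psi<z^+$. This function is a root of an irreducible factor of degree at least two in $z$. By Gauss's lemma it is irrational.

Each side of the graph in the box lies wholly inside or wholly outside $K$, and both cases occur. After reversing $z$ if necessary, $K$ agrees in the box with $z\ge\psi(a)$. For $a_i\in U$ and $c_i>0$, the system

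$$(a_i,z_i)\in K,\qquad z^-\le z_i\le z^+\quad(i=1,\dots,n),\qquad\sum_ic_iz_i\le t$$

in the unknowns $z_i$ is feasible exactly when (4.1) holds.

(C) Suppose that $\mathrm{II}(\varphi)$ has tests and that $\varphi$ is not piecewise quadratic. The instances with one variable and $x^-=x^+$ show that the epigraph of $\varphi$ is semialgebraic. Apart from finitely many points, the domain is therefore a finite union of open intervals on which $\varphi$ is analytic and algebraic. Since $\varphi$ is closed and convex, there is one such interval $J$ on which it is not a polynomial of degree at most two.

If $\varphi$ is irrational on $J$, take $x_i^-=x_i^+=a_i$, $w=c$ and $p=0$. This is (4.1) with $\psi=\varphi$.

If $\varphi$ is rational on $J$, we pass to the dual function. Shrink $J$ to a bounded interval on whose closure $\varphi''>0$. For $a$ in $\varphi'(J)$, where the prime now denotes the derivative, put

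$$\psi(a)=\min_{x\in\bar J}\,\big(\varphi(x)-ax\big).$$

This function is analytic and algebraic, and $\psi'(\varphi'(x))=-x$.

Suppose that $\psi$ were rational. Degrees of rational functions multiply under composition, so $\varphi'$ would have degree one. The derivative of a rational function has no finite simple pole. Thus $\varphi'$ would be affine, contrary to the choice of $J$.

So $\psi$ is irrational. Taking the ends of $J$ as bounds, $w=c$ and $p_i=-c_ia_i$ gives (4.1). ∎

The simplest hard system is

$$x_i^2\le a_i\quad(i=1,\dots,n),\qquad\sum_ic_ix_i\le t, \tag{5.1}$$

for which $\psi(a)=-\sqrt a$. It consists of convex quadratic inequalities, and it can also be written as a second-order cone program or a semidefinite program. Under (F), none of these three feasibility problems is solvable in polynomial time over the reals.

The same holds for algorithms that need only be correct on rational data. Indeed, the two nearby points in the proof of Lemma 1 may be taken rational, and they give rational instances of (5.1). So strongly polynomial algorithms are excluded as well.

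**6. Use of the dual variables.** Sums of algebraic functions are not the only obstacle. A cone program and its dual can together describe a branch of the solution of any nonsingular polynomial system. Tarasov and Vyalyi [11] used a primal-dual pair in a similar way to evaluate circuits.

Let $L=\{(x_0,x_1,x_2):x_0\ge(x_1^2+x_2^2)^{1/2}\}$.

**Theorem 2.** *Under (G), Problem $\mathrm I(L)$ has no short tests.*

*Proof.* Suppose that it has short tests. Let $G_1,\dots,G_N$ be as in (G), with variables $y_1,\dots,y_m$. We find the required $P$.

(A) Let $r<N$ be the largest index for which $G_1,\dots,G_r$ are algebraically independent. If $r=0$, then $G_1$ is an integer and $P=X_1-G_1$ will do.

Otherwise, after renumbering the variables, the Jacobian determinant $\partial(G_1,\dots,G_r)/\partial(y_1,\dots,y_r)$ is a nonzero polynomial. It is nonzero at some integer point $y^0$ whose coordinates have $O(s)$ bits. The functions $G_1,\dots,G_r,y_{r+1},\dots,y_m$ are local coordinates there. By algebraic dependence, the gradient of $G_{r+1}$ lies in the span of those of $G_1,\dots,G_r$. Hence, near $y^0$,

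$$G_{r+1}=\Psi(G_1,\dots,G_r) \tag{6.1}$$

for an analytic function $\Psi$.

Introduce one unknown for each input and each step of the circuit. Impose the equation of each step, the equations $y_j=y_j^0$ for $j>r$, and the requirement that the first $r$ outputs equal $a_1,\dots,a_r$. Let $x\in\mathbb R^q$ be the deviation of the unknowns from their values at $y^0$. The system takes the form

$$(Jx)_i+Q_i(x)=\beta_i(a)\qquad(i=1,\dots,q). \tag{6.2}$$

Here $J$ is a nonsingular matrix, each $Q_i$ is zero or of the form $\pm x_jx_k$, and $\beta$ is affine and vanishes at $a^0=(G_1,\dots,G_r)(y^0)$. All coefficients are integers with $\tau=s^{O(1)}$.

For $a$ near $a^0$, let $x(a)$ be the solution near zero. One of its coordinates is $\Psi(a)-\Psi(a^0)$.

(B) Consider the following program in $(x,\sigma)$:

$$\text{Minimize: }\ (q+1)\sigma-\sum_i(Jx)_i \tag{6.3}$$

subject to

$$x'x-\sigma\le0,\qquad (Jx)_i+Q_i(x)+x'x-\sigma\le\beta_i(a)\quad(i=1,\dots,q).$$

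It is convex, because

$$\pm x_jx_k+x'x=\tfrac12(x_j\pm x_k)^2+\big(x'x-\tfrac12x_j^2-\tfrac12x_k^2\big). \tag{6.4}$$

At $x=x(a)$, $\sigma=x(a)'x(a)$, all $q+1$ constraints are binding. For $a=a^0$ their gradients are linearly independent, and their sum is minus the gradient of the objective. For $a$ near $a^0$, the optimality conditions therefore hold with multipliers near 1.

The Lagrangian is then strictly convex in $x$, and the first constraint binds at every optimum. So this point is the only solution of (6.3).

(C) For each square $\ell(x)^2$ occurring in $x'x$ or (6.4), introduce a new variable $\rho\ge\ell(x)^2$ and use it in place of that square. This condition reads $(\rho+1,\rho-1,2\ell(x))\in L$. Thus (6.3) becomes a linear program over copies of $L$ and half-lines. It is strictly feasible, as one sees by taking $\sigma$ large.

A strictly feasible conic program with finite value has a dual that attains the same value [19]. Since $L$ is self-dual, the dual here is a program of the same kind.

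Combine the primal constraints, the dual constraints and the equality of the two objectives. This system is feasible, and it forces $x=x(a)$. Add the linear inequality stating that output $r+1$ is at most $t$. The result is an instance of $\mathrm I(L)$ that is feasible exactly when $t\ge\Psi(a)$. After clearing factors of 2, its data are integer polynomials in $(a,t)$ with circuits of size $s^{O(1)}$.

By Lemma 1, a nonzero polynomial with a circuit of size $s^{O(1)}$ vanishes on the graph of $\Psi$. By (6.1), its composition with $(G_1,\dots,G_{r+1})$ vanishes near $y^0$, and hence identically. Lemma 2(b) replaces it by an integer polynomial with $\tau=s^{O(1)}$. This contradicts (G). ∎

A failure of (G) would have a concrete consequence. Let $k+2w<N$, let $A$ be an $N\times k$ matrix of variables, and, following [20], put

$$e_i=\sum_{l=1}^w\gamma_l\prod_{\substack{1\le j\le N\\ j\ne i}}(\xi_l-j)\qquad(i=1,\dots,N).$$

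The map $(A,x,\gamma,\xi)\mapsto(A,Ax+e)$ has fewer variables than components. Modulo a prime $p>N$, the values of $e$ include all vectors with at most $w$ nonzero entries.

If (G) fails, a nonzero polynomial $P$ with $\tau(P)\le\sigma=N^{O(1)}$ vanishes on the image. Its coefficients are at most $2^{2^\sigma}$ in absolute value, so it is zero modulo at most $2^\sigma$ primes. For every other prime $p\ge2^{\sigma+1}$, it is nonzero on at least half of all pairs $(A,y)$.

A circuit of polynomial size would thus distinguish noisy codewords of a random linear code from random vectors, modulo almost every prime of $3\sigma$ bits. Arithmetic cryptography [21] rests on the assumption that this cannot be done, even over large fields.

**7. Other classes of problems.** A system of $k$ quadratic inequalities in $n$ variables can be decided in $n^{O(k)}$ operations, whether or not it is convex [22]. Under (T), convexity does not lower the order of this exponent when $k\le\sqrt n$.

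**Theorem 3.** *Assume (T), and let $2k\le n$. Consider deciding whether a convex quadratic function of $n$ variables takes a value at most $t$, subject to $k$ convex quadratic constraints. Tests for this problem have size at least*

$$\lfloor n/k\rfloor^{k/\kappa}\big/n^{O(1)}.$$

*In particular, the size is $2^{\Omega(n)}$ for $k=\lfloor n/2\rfloor$.*

*Proof.* (A) Put $m=\lfloor n/k\rfloor$. For $b\in\mathbb R^m$ with $b>0$ and $\sum b_j/j^2>1$, consider

$$\text{Minimize: }\sum_{j=1}^mb_j(jx_j^2-2x_j)\quad\text{subject to}\quad\sum_{j=1}^mb_jx_j^2\le1. \tag{7.1}$$

The solution is $x_j=1/(j+\lambda)$, where $\lambda$ is the positive root of

$$\sum_j\frac{b_j}{(j+\lambda)^2}=1. \tag{7.2}$$

The minimum is

$$V(b,\lambda)=-\lambda-\sum_j\frac{b_j}{j+\lambda}.$$

Take $k$ copies in separate variables, with data $b^1,\dots,b^k$, and add their objectives with weights $c_i>0$. Tests of size $T$ give, by Lemma 1, a nonzero $P(b,c,t)$ with

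$$P\Big(b,c,\sum_ic_iV(b^i,\lambda_i)\Big)=0 \tag{7.3}$$

at the positive roots $\lambda_i$.

Solve (7.2) for $b_1$ in each copy. Then (7.3) becomes an identity of rational functions in the remaining variables, since it holds on an open set. It therefore holds for *all* roots $\lambda_i$ of (7.2). By Lemma 2(b) we may assume that $P$ is an integer polynomial with $\tau(P)=O(T+n)$.

(B) We now choose data with many rational roots. The functions $(j+\lambda)^{-2}$ are linearly independent. So, for generic $\Lambda=(\lambda^{(1)},\dots,\lambda^{(m)})$, there is a unique $b=b(\Lambda)$ for which every $\lambda^{(l)}$ is a root of (7.2).

The map $\Lambda\mapsto b(\Lambda)$ is rational. Its fibers are finite, so its Jacobian determinant is not identically zero. Near a generic point, each $\lambda^{(l)}$ is thus a function of $b$. Equation (7.2) says that $\partial V/\partial\lambda=0$, and so

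$$\frac{\partial}{\partial b_1}V\big(b,\lambda^{(l)}(b)\big)=-\frac1{1+\lambda^{(l)}}.$$

It follows that the $m$ rational functions $V(b(\Lambda),\lambda^{(l)})$ are distinct.

Put $b^i=b(\Lambda^i)$. We want all denominators to be nonzero, $P(b,c,\cdot)$ to be a nonzero polynomial, and the $m^k$ sums in (7.3) to be distinct. These conditions hold wherever a certain nonzero polynomial in $(\Lambda^1,\dots,\Lambda^k,c)$, of degree $2^{O(T+n)}$, does not vanish. They therefore hold at a point whose coordinates are integers of $O(T+n)$ bits.

At this point the $b^i_j$ and the $km$ values of $V$ are rational numbers of $n^{O(1)}T$ bits. Let $\Delta$ be the product of the denominators of these values of $V$. Evaluate $P(b,c,X/\Delta)$, keeping numerators and denominators separately. The numerator is a nonzero $f\in\mathbb Z[X]$ with $\tau(f)\le n^{O(1)}T$ and at least $m^k$ integer roots. By (T),

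$$m^k\le\big(n^{O(1)}T\big)^\kappa. \qquad∎$$

The programs (7.1) can be written with the conditions $x_j^2\le\rho_j$ and linear inequalities. So the exponential bound also applies to second-order cone programs with $n$ cones, and to semidefinite programs of order $O(n)$. The results are collected below.

| Problem | Short tests | Hypothesis |
|:--|:--:|:--:|
| Linear inequalities | yes | none |
| Convex quadratic cost on a bounded polyhedron | yes | none |
| $\mathrm I(K)$, $K$ not a polyhedron | no | (F) |
| $\mathrm{II}(\varphi)$, $\varphi$ not piecewise quadratic | no | (F) |
| Convex quadratic inequalities | no | (F) or (T) |
| Second-order cone or semidefinite feasibility | no | (F), (T) or (G) |

**8. An application to elasticity.** The analysis of a linearly elastic truss is the example treated in [1]. Consider instead its design. The lengths $L_j$, the equilibrium equations and the loads are given, and the modulus is 1. Areas $A_j\ge0$ with $\sum L_jA_j\le1$ are to be chosen so that the strain energy is at most $t^2/2$, where $t>0$.

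With one load case and bar forces $S_j$, the energy is $\frac12\sum L_jS_j^2/A_j$, where $0/0$ is read as $0$. By the Cauchy–Schwarz inequality, its minimum over the areas is $\frac12(\sum L_j|S_j|)^2$. Minimizing over the forces in equilibrium is then a linear program, so the design problem is solvable in polynomial time.

With two load cases, let the sum of the two energies be bounded by $t^2/2$. Take a straight chain of $n$ bars, pinned at one end, with the other joints on rollers. The first case is a unit end load. The second applies the axial load $a_j-a_{j+1}$ at joint $j$, where $a_{n+1}=0$. The forces in bar $j$ are then $1$ and $a_j$, and the same inequality shows that a design exists exactly when

$$t\ \ge\ \sum_jL_j\sqrt{1+a_j^2}.$$

This is (4.1) with an irrational $\psi$. Under (F), design for two load cases has no short tests, even for statically determinate trusses.

The same difficulty can arise in analysis once Hooke's law is given up. Let the bars of the chain have unit area, let stress be the cube of strain, and apply the second load case with all $a_j>0$. Place a rigid stop at distance $t$ beyond the free end. The stop exerts a force exactly when

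$$\sum_jL_j\,a_j^{1/3}>t .$$

By Lemma 3, under (F) there are no short tests even for deciding whether this single constraint carries a load.
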